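# Replacing Latent FVSs by Observed FVSs in Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian graphical model (GGM) with a small feedback vertex set (FVS) permits fast exact inference. The feedback nodes may be chosen among the observed variables or added as latent variables. We ask how many observed feedback nodes are needed to do the work of $k$ latent ones. We measure the worst-case increase in K-L divergence per node when the best model with $k$ latent feedback nodes is replaced by the best model with $s$ observed ones. This increase is finite if and only if $s\ge 2k$. We determine its size in two cases: 1) For arbitrary Gaussian distributions it is $(\frac12+o(1))\log\frac{s}{s-2k}$ as $s\to\infty$ with $s-2k\ge\sqrt k$. We find it exactly when $k=1$, and within a factor $2+o(1)$ in the remaining window. 2) When the latent model is exact, it is $(1+o(1))\frac{k}{2s}$ as $s/k\to\infty$, half of the general value. The upper bounds are constructive and need no assumptions on degrees, conditioning or incoherence. If trees are replaced by graphs of tree-width $w$, the threshold becomes $(w+1)k$. We also show that greedy selection of feedback nodes can miss these bounds by an arbitrary amount.

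## 1 Introduction

A feedback vertex set of a graph is a set of nodes that meets every cycle. A GGM on $n$ nodes with an FVS of size $k$ admits exact inference in $O(k^2n)$ operations [2], so these models are a tractable extension of trees. Liu and Willsky [1] studied maximum likelihood (ML) learning for two versions of the family. When the FVS is a given set of observed nodes, their conditioned Chow-Liu algorithm finds the ML estimate exactly. When the FVS is latent, their latent Chow-Liu algorithm improves the likelihood by alternating projections.

Each version has an advantage. Observed feedback nodes are actual variables, such as airports in a flight network, and the fit is explicit once they are chosen. Latent feedback nodes are more expressive. The two versions are treated separately in [1], which leaves open how much modeling capacity is gained by hiding the feedback nodes.

In this paper, we determine this gain. Let $\gamma(k,s)$ be the largest amount, per node, by which the K-L divergence of the best model with $s$ observed feedback nodes can exceed that of the best model with $k$ latent ones. With $a=\lfloor s/2\rfloor$, we prove that $\gamma(k,s)=\infty$ for $s<2k$, and that otherwise

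$$\Big(\frac12-o(1)\Big)\log\Big(1+\frac{k}{a-k+\sqrt k}\Big)\;\le\;\gamma(k,s)\;\le\;\frac12\log\Big(1+\frac{k}{a-k+1}\Big),$$

where $o(1)\to0$ as $s\to\infty$, uniformly in $k$. Hence, for a fixed tolerance of $\epsilon$ nats per node and large $k$, each latent node is worth $2/(1-e^{-2\epsilon})$ observed nodes in the worst case. The factor two appears because a latent variable may be visible only in the difference between the two ends of a tree edge.

We consider two cases. In the first, the distribution is arbitrary and the latent model only approximates it. We give an algorithm that selects $a$ tree edges and makes their endpoints feedback nodes, together with matching examples. In the second, the distribution is exactly the marginal of a latent model. It is then better to select connected subtrees, and for large $s/k$ the worst-case loss is halved.

**Related Work** Chandrasekaran, Parrilo and Willsky [4] recover sparse plus low-rank information matrices under identifiability conditions. Sood and Hastie [5] study factor models whose factors are observed variables and characterize when a $k$-factor model is exactly of this kind. Kaminetz and Webber [14] study approximations that combine pivot variables with a sparse inverse Cholesky factor. The pinning lemma [12, 13] expresses a related principle: conditioning on a few variables makes the average pairwise dependence small. We know of no earlier bound on the likelihood gap between observed and latent FVSs.

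Our general upper bound uses volume sampling [6, 8] and the column selection bound of Guruswami and Sinop [7], which is the source of the ratio $\frac{a+1}{a+1-k}$. One of our three lower-bound examples starts from the matrix used in [7, 9]. Those results concern squared reconstruction error. Here the loss is logarithmic, and a lower bound must hold against every tree that the observed model might choose. Our selection of subtrees is a weighted block version of the backward elimination in [10, 11].

## 2 Preliminaries

All distributions are zero-mean Gaussians with nonsingular covariance, and logarithms are natural. The observed variables are $x=(x_i)_{i\in V}$ with $|V|=n$. Their distribution $p=\mathcal N(0,\Sigma)$ may be empirical or exact. We write $\Sigma_F$ for a principal submatrix and $D(\cdot\|\cdot)$ for the K-L divergence.

Tree-structured models may be disconnected. We describe a rooted forest by its parent map $\pi$, where $\pi(i)$ is empty if $i$ is a root, and we write $\pi(A)$ for the set of parents of nodes in $A$.

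Let $\mathcal Q_F$ be the family of GGMs on $V$ for which $F$ is an FVS, and let $d(F)=\min_{q\in\mathcal Q_F}D(p\|q)$. For a fixed forest on $V\setminus F$, the best model is $p(x_F)\prod_{i\notin F}p(x_i\mid x_F,x_{\pi(i)})$ [1, Lemma 3]. Therefore

$$2d(F)+\log\det\Sigma=\log\det\Sigma_F+\min_\pi\sum_{i\notin F}\log\operatorname{Var}(x_i\mid x_F,x_{\pi(i)}).\tag{1}$$

The minimum is attained by a maximum spanning tree for the weights $I(x_i;x_j\mid x_F)$. This is the conditioned version [1] of the Chow-Liu algorithm [3].

## 3 Gaussian Graphical Models with Observed and Latent FVSs

A *latent model of size $k\ge1$* is a GGM $q(z,x)$, with $z\in\mathbb R^k$, in which the nodes of $z$ form an FVS. The best fits in the two families are

$$d_s(\Sigma)=\min_{|F|\le s}d(F),\qquad \ell_k(\Sigma)=\inf_q D\big(p(x)\,\|\,q(x)\big),$$

where the infimum is over latent models of size $k$. We always have $\ell_k\le d_k$, since a latent node can copy an observed one (Lemma 1 in Appendix A). For the opposite direction, define

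$$\gamma(k,s)=\sup_{n,\ \Sigma\succ0}\frac{d_s(\Sigma)-\ell_k(\Sigma)}{n}.$$

Let $\gamma_0(k,s)$ be the same supremum restricted to those $\Sigma$ that are exactly the covariance of $x$ under a latent model of size $k$. Throughout, we write

$$a=\lfloor s/2\rfloor,\qquad\text{and}\qquad \rho=\frac{a+1}{a+1-k}\quad\text{when }a\ge k.$$

## 4 Replacing a Latent FVS of Size $k$ by an Observed FVS of Size $s$

### 4.1 When the Distribution Is Arbitrary

#### 4.1.1 Case 1: At Least $2k$ Observed Feedback Nodes

In a latent model, each variable is a linear function of its parent and of $z$, plus noise. Subtracting the parent's contribution leaves an *innovation*, which is a noisy measurement of $z$ computed from at most two observed nodes. Algorithm 1 selects $a$ innovations that predict the others well and uses them in place of $z$.

---

**Algorithm 1** The conversion algorithm

**Input:** $\Sigma\succ0$, a latent model $q$ of size $k$ with forest $\pi$, and an integer $a$ with $k\le a<n$

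**Output:** an observed FVS $F$ with $|F|\le2a$, and a model in $\mathcal Q_F$

1. Under the distribution $p(x)q(z\mid x)$, regress each $x_i$ on $(x_{\pi(i)},z)$. Let $\alpha_i$ be the coefficient of $x_{\pi(i)}$ and $\sigma_i^2$ the residual variance.
2. Form the innovations $y_i=(x_i-\alpha_ix_{\pi(i)})/\sigma_i$ and their covariance $G$ under $p$.
3. Select $A\subset V$ with $|A|=a$ by derandomized volume sampling on $G$ (Lemma 3).
4. Run the conditioned Chow-Liu algorithm with $F=A\cup\pi(A)$.

---

**Proposition 1.** *For every $\Sigma\succ0$ and $k\le a<n$,*

$$d_{2a}(\Sigma)\le\ell_k(\Sigma)+\frac{n-a}{2}\log\rho .$$

*Hence $\gamma(k,s)\le\frac12\log\rho$ for $s\ge2k$. For any input $q$, Algorithm 1 uses polynomially many arithmetic operations and returns $F$ with*

$$d(F)\le D\big(p(x)\,\|\,q(x)\big)+\frac{n-a}{2}\log\rho+\frac k2 .$$

The proof is in Appendix A. The coefficient of $\ell_k$ is one, so the additional loss stays bounded however poorly the latent model fits. The next proposition, proved in Appendix B, shows that the bound is essentially the best possible.

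**Proposition 2.** *For all $s\ge2k$, we have $\gamma(k,s)\ge\frac12\log(1+k/a)$. Moreover, as $s\to\infty$, uniformly over $1\le k\le s/2$,*

$$\gamma(k,s)\ge\Big(\frac12-o(1)\Big)\log\Big(1+\frac{k}{a-k+\sqrt k}\Big).$$

*Both bounds hold for $\gamma_0$ with $\frac14$ in place of $\frac12$. Together with Proposition 1, they give:*

1. *$\gamma(1,s)=\frac12\log(1+1/\lfloor s/2\rfloor)$ for every $s\ge2$.*
2. *$\gamma(k,s)=(\frac12+o(1))\log\frac{s}{s-2k}$ as $s\to\infty$ with $s-2k\ge\sqrt k$.*
3. *$(\frac14-o(1))\log\rho\le\gamma(k,s)\le\frac12\log\rho$ as $s\to\infty$ with $s\ge2k$.*

For example, replacing one latent feedback node by two observed ones costs exactly half a bit per node in the worst case.

#### 4.1.2 Case 2: Fewer Than $2k$ Observed Feedback Nodes

Below $2k$ no bound is possible, even for exact latent models on a fixed number of nodes.

**Proposition 3.** *For every $k$ and $R$, some latent model of size $k$ with $6k$ observed nodes has a marginal covariance $\Sigma$ with $d_{2k-1}(\Sigma)\ge R$. Hence $\gamma(k,s)=\gamma_0(k,s)=\infty$ for $s<2k$.*

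In the example, given in Appendix B, the observed nodes come in pairs. The two members of a pair share a large random offset, so only their difference carries useful information about $z$. Any such example must become ill-conditioned as $R$ grows, because (1) gives $d_0(\Sigma)\le\frac n2\log\frac{\lambda_{\max}(\Sigma)}{\lambda_{\min}(\Sigma)}$.

### 4.2 When the Latent Model Is Exact

Algorithm 1 spends two nodes on each innovation, whereas a subtree with $m+1$ nodes supplies $m$ innovations. For an arbitrary distribution this saving can be worthless, because neighboring innovations may nearly coincide. This happens in the examples behind Proposition 2. If the latent model is exact, the noises in different innovations are independent and the saving can be used.

**Proposition 4.** *Let $\Sigma$ be the marginal covariance of a latent model of size $k$. Let $s>64k$ and $\delta=\sqrt{k/s}$. Then*

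$$d_s(\Sigma)\le\frac{nk}{2s}\cdot\frac{1+\delta}{1-8\delta},$$

*and an FVS achieving the bound can be computed from the latent model in polynomially many arithmetic operations. Consequently, as $s/k\to\infty$,*

$$\gamma_0(k,s)=(1+o(1))\frac{k}{2s},\qquad\text{whereas}\qquad\gamma(k,s)=(1+o(1))\frac ks .$$

The proof is in Appendix C.

## 5 Extensions and Examples

**Beyond Trees** The number two in the threshold is the size of a clique in a tree. For fixed $w\ge0$, define $\gamma^{(w)}(k,s)$ in the same way as $\gamma(k,s)$, but allow the non-feedback nodes in both families to induce any graph of tree-width at most $w$.

**Proposition 5.** *Let $a=\lfloor s/(w+1)\rfloor$. If $s<(w+1)k$, then $\gamma^{(w)}(k,s)=\infty$. Otherwise*

$$\frac12\log\Big(1+\frac ka\Big)\le\gamma^{(w)}(k,s)\le\frac12\log\frac{a+1}{a+1-k},$$

*and $\gamma^{(w)}(k,s)\ge(\frac12-o(1))\log\big(1+\frac{k}{a-k+\sqrt k}\big)$ as $s\to\infty$, uniformly in $k$.*

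The case $w=0$ compares ML factor analysis with the Gaussian version of the subset factor model in [5]. The proof is in Appendix D.

**Performance of the Greedy Algorithm** The greedy algorithm of [1] repeatedly adds the node that most decreases $d(F)$. It recovered the true graph in all the synthetic trials reported there. However, it satisfies no bound like that of Proposition 1.

**Proposition 6.** *For every $m\ge1$ and $R$, there is a GGM on $3m+2$ nodes, with an observed FVS of size two, on which the greedy algorithm has $d(F)\ge R$ after $m$ steps, even when given the exact covariance.*

The example is in Appendix E.

## 6 Future Directions

Two constants remain undetermined. The first is the leading constant of $\gamma$ when $0\le s-2k<\sqrt k$. At the threshold we know only that $(\frac14-o(1))\log k\le\gamma(k,2k)\le\frac12\log(k+1)$. The second is the asymptotic value of $\gamma_0$ when $k\to\infty$ with $s/k>2$ fixed, which we know within a factor of two. It would also be useful to learn how the gap depends on a bound on the edge correlations.

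---

# Appendix

## A Proof of Proposition 1

### A.1 Lemmas

An *extension* of $p$ is a nonsingular jointly Gaussian pair $(z,x)$ with $z\in\mathbb R^k$ and $x\sim p$. For an extension and a rooted forest $\pi$ on $V$, put

$$\Lambda(z,\pi)=\sum_{i\in V}\log\operatorname{Var}(x_i\mid z,x_{\pi(i)})-\log\det\operatorname{Cov}(x\mid z).$$

The first lemma rests on the two projections of [1].

**Lemma 1.** *We have $2\ell_k=\inf\Lambda(z,\pi)$. If $q$ is a latent model with forest $\pi$, the extension $p(x)q(z\mid x)$ satisfies $\Lambda(z,\pi)\le2D(p(x)\|q(x))$. Also, $\ell_k\le d_k$.*

*Proof.* As in (1), $\Lambda/2$ is the least divergence from the law of $(z,x)$ to a model with FVS $z$ and forest $\pi$. Marginalization does not increase divergence, so $\Lambda\ge2\ell_k$. The divergence from $p(x)q(z\mid x)$ to $q(z,x)$ equals $D(p(x)\|q(x))$. This proves the first two claims.

For the last claim, take $z=x_F+\eta\varepsilon$ with independent standard noise $\varepsilon$, adding independent coordinates if $|F|<k$. Use the optimal forest on $V\setminus F$ and leave the nodes of $F$ isolated. As $\eta\to0$, we have $\eta^{-2}\operatorname{Cov}(x_F\mid z)\to I$, and so $\Lambda\to2d(F)$. ∎

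**Lemma 2.** *Let $\pi$ be a rooted forest on $V$, let $y_i=(x_i-\alpha_ix_{\pi(i)})/\sigma_i$ with $\sigma_i>0$, and let $G=\operatorname{Cov}(y)$. For $A\subset V$ and $F=A\cup\pi(A)$,*

$$2d(F)\le\log\det G_A-\log\det G+\sum_{i\notin A}\log\operatorname{Var}(y_i\mid y_A).$$

*Proof.* The map $x\mapsto y$ is triangular and invertible, so it preserves divergences. The right side is twice the divergence from $p$ to the model $p(y_A)\prod_{i\notin A}p(y_i\mid y_A)$. Since $y_A$ is a function of $x_F$, the factor for $i$ involves only $x_F$, $x_i$ and $x_{\pi(i)}$. The model therefore lies in $\mathcal Q_F$. ∎

The next lemma is contained in [7, equation (1.2) and the proof of Lemma 3.1]. We include a short derivation.

**Lemma 3.** *Let $G=\operatorname{Cov}(y)$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$, and let $\tau=\frac1{n-k}\sum_{i>k}\lambda_i$. For $k\le a<n$, a set $A$ of size $a$ with*

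$$\sum_{i\notin A}\operatorname{Var}(y_i\mid y_A)\le(n-a)\rho\tau$$

*can be found in polynomially many arithmetic operations.*

*Proof.* Draw $A$ with probability proportional to $\det G_A$. Since $\operatorname{Var}(y_i\mid y_A)=\det G_{A\cup\{i\}}/\det G_A$, the sum has expectation $(a+1)e_{a+1}(\lambda)/e_a(\lambda)$, where $e_j$ is the elementary symmetric polynomial of degree $j$. By Newton's inequalities, this ratio is nondecreasing in each $\lambda_i$. Sending $\lambda_1,\dots,\lambda_k$ to infinity and applying Newton's inequalities again, we bound it by

$$(a+1)\frac{e_{a-k+1}(\lambda_{k+1},\dots,\lambda_n)}{e_{a-k}(\lambda_{k+1},\dots,\lambda_n)}\le(a+1)\frac{n-a}{a-k+1}\,\tau .$$

The method of conditional expectations finds a set whose sum is at most the expectation, in polynomially many operations [7, 8]. ∎

### A.2 Proof of Proposition 1

Fix an extension and a forest $\pi$. Write the regression of $x_i$ on $(x_{\pi(i)},z)$ as

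$$x_i=\alpha_ix_{\pi(i)}+\sigma_i(b_i^Tz+\xi_i),\qquad\operatorname{Var}(\xi_i)=1.\tag{2}$$

Then $y_i=b_i^Tz+\xi_i$, and the vector $\xi$ is independent of $z$. The matrix $\Psi=\operatorname{Cov}(\xi)=\operatorname{Cov}(y\mid z)$ has unit diagonal, and $G-\Psi$ is positive semidefinite of rank at most $k$. Since $\det\Psi=\det\operatorname{Cov}(x\mid z)/\prod_i\sigma_i^2$, we have $\Lambda=-\log\det\Psi$.

Monotonicity of Schur complements and Hadamard's inequality give

$$\frac{\det G}{\det G_A}\ge\frac{\det\Psi}{\det\Psi_A}\ge\det\Psi .$$

Choose $A$ by Lemma 3. Lemma 2 and the concavity of the logarithm now give

$$2d(F)\le\Lambda+(n-a)\log(\rho\tau).\tag{3}$$

Let $\beta_1\ge\dots\ge\beta_n$ be the eigenvalues of $\Psi$. Weyl's inequalities give $\beta_i\le\lambda_i\le\beta_{i-k}$ for $i>k$. Since $\operatorname{tr}\Psi=n$, it follows that $\tau\le n/(n-k)$, and hence $(n-a)\log\tau\le k$. With (3) and Lemma 1, this proves the claim about Algorithm 1.

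To remove the term $k/2$, we show that $\tau$ is close to one whenever $\Lambda$ is nearly optimal. Let $f(t)=t-1-\log t\ge0$. For $i>k$, match $\lambda_i$ with $\beta_{i-k}$ if $\lambda_i>1$, and with $\beta_i$ otherwise. No index of $\beta$ is used twice, since the values matched in the first way exceed one and the others do not. In both cases, $f$ is at least as large at the matched value as at $\lambda_i$. Using $\operatorname{tr}\Psi=n$, we obtain

$$\Lambda=\sum_if(\beta_i)\ge\sum_{i>k}f(\lambda_i)=(n-k)f(\tau)+\Big[(n-k)\log\tau-\sum_{i>k}\log\lambda_i\Big].$$

The bracket equals $2D(\mathcal N(0,G)\|\mathcal N(0,G'))$, where $G'$ is obtained from $G$ by replacing its last $n-k$ eigenvalues by $\tau$. This is the probabilistic PCA fit [15]. Since $\lambda_k\ge\tau$, the matrix $G'-\tau I$ is positive semidefinite of rank at most $k$. Thus $G'$ describes innovations that are independent given $k$ latent variables. In the coordinates $x$, this is a latent model with forest $\pi$, so the bracket is at least $2\ell_k$. Hence

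$$(n-k)f(\tau)\le\Lambda-2\ell_k .$$

By Lemma 1 we can choose extensions and forests with $\Lambda\to2\ell_k$. Then $\tau\to1$, and (3) gives the bound on $d_{2a}$. If $a\ge n$, then $d_s=0$, so the bound on $\gamma$ follows as well. ∎

## B Proofs of Propositions 2 and 3

### B.1 Lemmas

Let $B$ have rows $b_1^T,\dots,b_N^T$, with $b_g\in\mathbb R^k$ and $N>s$. In this section $y_g=b_g^Tz+\xi_g$, and all coordinates of $z,\xi,\zeta,\varepsilon$ are independent standard Gaussians. Define

$$\phi(B)=\min_{\substack{A\subset H\subset\{1,\dots,N\}\\|A|=a,\ |H|=s}}\ \sum_{g\notin H}\log\operatorname{Var}(y_g\mid y_A).$$

Each term is nonnegative and nonincreasing in $A$. The sum is therefore at least $\phi(B)$ also when $|A|\le a$ and $|H|\le s$.

For $r\ge1$ and $M>0$, define $n=N(r+1)$ observed variables, in $N$ blocks, by

$$x_{g,j}=M\zeta_g+j\,y_g+N^{-1/2}\varepsilon_{g,j},\qquad1\le g\le N,\quad0\le j\le r.\tag{4}$$

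When $r=1$, the blocks are pairs and are independent given $z$, so (4) is an exact latent model of size $k$.

**Lemma 4.** *For the variables (4),*

$$\liminf_{M\to\infty}\,2(d_s-\ell_k)\ge r\big(\phi(B)-2-s\log N\big)-\log\det(I+B^TB).$$

*Consequently,*

$$\gamma\ge\frac{\phi(B)-2-s\log N}{2N},\qquad\gamma_0\ge\frac{\phi(B)-2-s\log N-\log\det(I+B^TB)}{4N}.\tag{5}$$

*Proof.* We first bound $\ell_k$, using the path $0,1,\dots,r$ in every block. Given $z$, the root of a block has variance $M^2+1/N$, and each increment $x_{g,j}-x_{g,j-1}$ has variance $1+2/N$. By data processing,

$$\log\det\Sigma-\log\det\operatorname{Cov}(x\mid z)=2I(x;z)\le2I(y;z)=\log\det(I+B^TB).$$

Lemma 1 therefore gives, as $M\to\infty$,

$$2\ell_k+\log\det\Sigma\le N\log M^2+2r+\log\det(I+B^TB)+o(1).\tag{6}$$

Next fix $F$ with $|F|\le s$ and a rooted forest $\pi$ on $V\setminus F$. There are finitely many such choices, so we may treat each separately. Order the nodes with $F$ first and parents before children. The expression minimized in (1) is

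$$S=\sum_i\log\operatorname{Var}(x_i\mid x_{P(i)}),$$

where $P(i)$ is the set of earlier nodes if $i\in F$, and is $F\cup\pi(i)$ otherwise.

Call $i$ *free* if $P(i)$ contains no node of its own block. Every conditional variance in $S$ is at least $1/N$, and that of a free node is at least $M^2$. The first node of every block is free. If there are more than $N$ free nodes, then $S-N\log M^2\to\infty$. We may therefore assume that each block has exactly one free node.

Let $H$ be the set of blocks that meet $F$, and let $A$ be the set of blocks with at least two nodes in $F$. Then $|H|\le s$ and $|A|\le a$. A block in $H$ contributes at least $\log M^2-r\log N$ to $S$.

Consider a non-free node $(g,j)$ with $g\notin H$. Its parent is a node $(g,j')$ of the same block, so its conditional variance equals that of $u=x_{g,j}-x_{g,j'}$. This variance can only decrease if we also condition on $y_h$, $\zeta_h$ and all $\varepsilon_{h,\cdot}$ for $h\in A$. These variables determine the blocks in $A$.

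The remaining conditioning variables are $x_{g,j'}$ and one node from each block $h\in H\setminus A$. After division by $M$, they converge in $L^2$ to the distinct variables $\zeta_g$ and $\zeta_h$. The limiting conditioning vector has nonsingular covariance, and its coordinates other than $y_A$ are independent of $(u,y_A)$. Hence

$$\liminf_{M\to\infty}\operatorname{Var}(x_{g,j}\mid x_F,x_{g,j'})\ge\operatorname{Var}(u\mid y_A)\ge(j-j')^2\operatorname{Var}(y_g\mid y_A)\ge\operatorname{Var}(y_g\mid y_A).$$

Summing over all nodes gives $S\ge N\log M^2+r(\phi(B)-s\log N)-o(1)$. Subtracting (6) proves the first claim. For (5), divide by $2N(r+1)$ and take $r\to\infty$ or $r=1$, respectively. ∎

**Lemma 5.** *Let $k\to\infty$ with $k\le a\le s=O(k)$, and let $N=k^3$. There is a matrix $B$ with $\log\det(I+B^TB)=o(N)$ and*

$$\phi(B)\ge(1-o(1))\,N\log\Big(1+\frac{k}{a-k+\sqrt k}\Big).$$

*Proof.* Draw $v_1,\dots,v_N$ independently from $\mathcal N(0,I_k)$, and put $W_U=\sum_{g\in U}v_gv_g^T$. For $|U|=t\ge k$, the determinant of $W_U$ is distributed as a product of independent variables $\chi^2_\nu$, $\nu=t-k+1,\dots,t$ [16]. Let $\mu_t=\mathbb E\log\det W_U$.

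Let $\psi$ be the digamma function. We use $\mathbb E\log\chi_\nu^2=\log2+\psi(\nu/2)$ and $1/x\le\psi'(x)\le1/x+1/x^2$. For $t>k$, these give

$$\mu_t-\mu_{t-1}=\psi\big(\tfrac t2\big)-\psi\big(\tfrac{t-k}2\big)\ge\log\frac t{t-k}.\tag{7}$$

For $\theta\ge-\nu/4$, Taylor's theorem gives

$$\log\mathbb E\,e^{\theta(\log\chi_\nu^2-\mathbb E\log\chi_\nu^2)}=\log\frac{\Gamma(\nu/2+\theta)}{\Gamma(\nu/2)}-\theta\psi(\nu/2)\le\frac{\theta^2}2\psi'(\nu/4)\le\frac{10\theta^2}\nu .$$

The sum of these bounds over $k$ consecutive values of $\nu$ is at most $20\theta^2\log k$ for $k\ge3$.

Put $h=\lceil\sqrt k\log^2k\rceil$ and $\Delta=30\sqrt a\log k$. For large $k$ we have $4\sqrt a\le h\le a$. Chernoff's bound with $\theta=\pm\sqrt a$ shows that each inequality

$$\log\det W_A\le\mu_a+\Delta\quad(|A|=a),\qquad\log\det W_{A'}\ge\mu_{a+h}-\Delta\quad(|A'|=a+h)$$

fails with probability at most $k^{-10a}$. There are at most $2N^{2a}=2k^{6a}$ such inequalities. Also, $\max_g\|v_g\|^2\le4k$ with probability tending to one. Fix vectors for which all these bounds hold.

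Set $K=(1+4ak)^k$ and $b_g=\sqrt K\,v_g$. Then $\log\det(I+B^TB)\le k\log(1+4kNK)=O(k^2\log k)=o(N)$. The eigenvalues of $W_A$ are at most $4ak$, so expanding the determinant gives

$$\det(K^{-1}I+W_A)\le\det W_A+K^{-1}(1+4ak)^k=\det W_A+1\le2e^{\mu_a+\Delta}.$$

The last step uses $\mu_a\ge\mathbb E\log\chi_1^2>-2$, which holds because $\mathbb E\log\chi^2_\nu>0$ for $\nu\ge2$.

Let $|A|=a$, and let $U$ be any set of $h$ indices outside $A$. Hadamard's inequality and (7) give

$$\begin{aligned}\sum_{g\in U}\log\operatorname{Var}(y_g\mid y_A)&\ge\log\det\operatorname{Cov}(y_U\mid y_A)=\log\frac{\det(K^{-1}I+W_{A\cup U})}{\det(K^{-1}I+W_A)}\\&\ge\mu_{a+h}-\mu_a-2\Delta-\log2\\&\ge h\log\Big(1+\frac k{a-k+h}\Big)-2\Delta-\log2 .\end{aligned}$$

Averaging over the sets $U$ disjoint from $H$, we get

$$\phi(B)\ge(N-s)\Big[\log\Big(1+\frac k{a-k+h}\Big)-O\Big(\frac1{\log k}\Big)\Big].$$

The logarithm is bounded away from zero because $a=O(k)$. If $a-k\ge k^{2/3}$, replacing $h$ by $\sqrt k$ changes it by $o(1)$. Otherwise the change is $O(\log\log k)$, while the logarithm is at least $\frac13\log k-O(1)$. The relative change tends to zero in both cases. ∎

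### B.2 Proof of Proposition 2

For the first bound, we use the configuration of [7, 9]. Let $N=km$, and let the rows of $B$ consist of $m$ copies of each coordinate vector, multiplied by $\sqrt K$. If $A$ contains $a_c$ copies of the $c$-th vector, every other copy has conditional variance $1+1/(K^{-1}+a_c)$. At least $m-s$ copies of each vector lie outside $H$. By the convexity of $t\mapsto\log(1+1/t)$,

$$\phi(B)\ge(m-s)\,k\log\Big(1+\frac1{K^{-1}+a/k}\Big).$$

Also $\log\det(I+B^TB)=k\log(1+Km)$. Letting $m\to\infty$ and then $K\to\infty$ in (5) gives the first bound, for both $\gamma$ and $\gamma_0$.

For the second bound, every sequence with $s\to\infty$ has a subsequence on which either $a/k\to\infty$, or $a=O(k)$ and $k\to\infty$. In the former case the first bound implies the second. In the latter case we apply Lemma 5 and (5).

It remains to check the three consequences. Statement 1 is immediate. Put $e=a-k$. Statement 3 follows from

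$$\Big(1+\frac k{e+\sqrt k}\Big)^2\ge1+\frac k{e+1}=\rho .$$

Under the hypothesis of statement 2, we have $e\to\infty$, so $\log\rho\sim\log\frac s{s-2k}$. The ratio $(e+\sqrt k)/(e+1)$ is bounded. On a subsequence with $e/\sqrt k\to\infty$, this ratio tends to one. On a subsequence with $e=O(\sqrt k)$, the logarithms in the upper and lower bounds tend to infinity and differ by $O(1)$. In both cases the bounds are asymptotically equal. ∎

### B.3 Proof of Proposition 3

Take $s=2k-1$, so that $a=k-1$, and take $N=3k$ and $r=1$. Let $b_g=\sqrt K\,v_g$, where any $k$ of the fixed vectors $v_g$ are linearly independent. For $|A|=k-1$ and $g\notin A$,

$$\operatorname{Var}(y_g\mid y_A)\ge K\operatorname{dist}\big(v_g,\operatorname{span}\{v_h:h\in A\}\big)^2,$$

and the distance is positive. Since $N-s=k+1$, we get $\phi(B)\ge(k+1)\log K-O(1)$ as $K\to\infty$. On the other hand, $\log\det(I+B^TB)\le k\log K+O(1)$. The model is exact, so $\ell_k=0$, and Lemma 4 gives

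$$\liminf_{M\to\infty}2d_{2k-1}\ge\log K-O(1).$$

Choose $K$ and then $M$ large enough. ∎

## C Proof of Proposition 4

Use the latent model itself as the extension, normalized so that $\operatorname{Cov}(z)=I$. The noises $\xi_i$ in (2) are then independent. Put $P_A=I_k+\sum_{i\in A}b_ib_i^T$. We have $\det G_A=\det P_A\le\det P_V=\det G$, and $\operatorname{Var}(y_i\mid y_A)=1+b_i^TP_A^{-1}b_i$ for $i\notin A$. Lemma 2 gives

$$2d(A\cup\pi(A))\le\sum_{i\notin A}b_i^TP_A^{-1}b_i\le\operatorname{tr}(P_VP_A^{-1}).\tag{8}$$

*Cutting the forest.* Let $m=\lceil1/\delta\rceil$, so that $2m(k+1)\le8\delta s<s$. Attach all roots to an auxiliary root, and identify each $i\in V$ with the edge to its parent.

Take a deepest vertex with at least $m$ edges below it. Each branch below it, consisting of the edge to a child and that child's subtree, has at most $m$ edges. Some union of these branches therefore has between $m$ and $2m-1$ edges. Remove it and repeat. When fewer than $m$ edges remain, they form the last piece.

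This partitions $V$ into at most $n/m+1$ connected sets of edges $E_j$. Give $E_j$ the cost $c_j=|E_j|+1$. Then

$$|E_j\cup\pi(E_j)|\le c_j\le2m,\qquad\sum_jc_j\le n(1+\delta)+1 .$$

If the total cost is at most $s$, then $d_s=0$. Otherwise we delete pieces one at a time until it is at most $s$.

*Deleting a piece.* Let $A$ be the union of the remaining pieces, and let $C>s$ be their total cost. Put

$$P=P_A,\qquad T=\operatorname{tr}(P_VP^{-1}),\qquad L=C-2mk>2m .$$

For each remaining piece, define

$$Q_j=\sum_{i\in E_j}b_ib_i^T,\qquad\theta_j=\operatorname{tr}(P^{-1}Q_j),\qquad\omega_j=\operatorname{tr}(P_VP^{-1}Q_jP^{-1})\ge0 .$$

Since $\sum_jQ_j\preceq P$, we have $\sum_j\theta_j\le k$ and $\sum_j\omega_j\le T$. Moreover,

$$\sum_{j:\,\theta_j<1}c_j(1-\theta_j)\ge\sum_jc_j(1-\theta_j)\ge L .$$

Hence some piece has $\theta_j<1$ and $\omega_j/(1-\theta_j)\le c_jT/L$. Delete it.

For $X\succeq0$ with $\operatorname{tr}X<1$, we have $(I-X)^{-1}\preceq I+X/(1-\operatorname{tr}X)$. Applying this to $X=P^{-1/2}Q_jP^{-1/2}$ shows that the new value of $T$ is at most $T(1+c_j/L)$. The new value of $L$ is $L(1-c_j/L)>0$. Thus $LT$ does not increase.

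*Conclusion.* Initially $T=k$ and $L\le n(1+\delta)$. At termination $s-2m<C\le s$, so $|A\cup\pi(A)|\le s$ and $L>s-2m(k+1)\ge s(1-8\delta)$. Hence

$$T\le\frac{nk(1+\delta)}{s(1-8\delta)},$$

and (8) gives the stated bound. There are at most $n$ deletions, each requiring polynomially many operations.

Finally, Proposition 2 gives $\gamma_0\ge\frac14\log(1+2k/s)\ge\frac k{2s}(1-\frac ks)$. The formula for $\gamma$ follows from $\frac12\log(1+k/a)\le\gamma\le\frac12\log\rho$. ∎

## D Proof of Proposition 5

A graph of tree-width at most $w$ is contained in a chordal graph whose nodes can be ordered so that the earlier neighbors $\pi(i)$ of each node form a clique of size at most $w$. The ML fit on such a graph is the product of the conditionals given these parents [17]. Hence (1) and Lemma 1 hold with $\pi$ ranging over these parent systems.

*Upper bound.* Replace $\alpha_ix_{\pi(i)}$ by $\alpha_i^Tx_{\pi(i)}$. Each innovation is now supported on the clique $\{i\}\cup\pi(i)$. The proofs in Appendix A apply without further change, and $|A\cup\pi(A)|\le(w+1)a$.

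*Lower bounds.* Replace (4) by

$$x_{g,j}=M\sum_{l=0}^{w-1}j^l\zeta_{g,l}+j^wy_g+N^{-1/2}\varepsilon_{g,j},\qquad1\le j\le w+r .$$

The divided difference on any $w+1$ nodes of block $g$ equals $y_g$ plus independent noise. Its coefficients have absolute value at most one, so the noise has variance at most $(w+1)/N$. Thus, for any set $J$ of $w$ other nodes in the block, subtracting a linear combination of those nodes from $x_{g,j}$ leaves

$$\prod_{j'\in J}(j-j')\cdot(y_g+\text{noise}).\tag{9}$$

A *$w$-tree* is built from a clique on $w$ nodes by repeatedly joining a new node to an existing clique of size $w$. Let $\kappa$ be the minimum, over $w$-trees on $\{1,\dots,w+r\}$, of the sum of $\log(j-j')^2$ over the edges $\{j,j'\}$. Joining each node to its $w$ predecessors shows that $0\le\kappa\le2(w+r)\log w!$.

Use a minimizing $w$-tree in every block of the latent model. The Vandermonde determinant accounts for the edges among its first $w$ nodes, and (9) accounts for the other edges. In place of (6), we obtain

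$$2\ell_k+\log\det\Sigma\le N(w\log M^2+\kappa)+(w+1)r+\log\det(I+B^TB)+o(1).$$

For an observed model, define $P(i)$, $S$ and $H$ as in Lemma 4. Let $A$ be the set of blocks with at least $w+1$ nodes in $F$, so that $|A|\le a$. Call a node free if $P(i)$ contains fewer than $w$ nodes of its block. Any $w$ of the vectors $(1,j,\dots,j^{w-1})$ are independent, so a free node has conditional variance at least a positive constant times $M^2$. As before, we may assume that only the first $w$ nodes of each block are free.

The product of the conditional variances of these $w$ nodes is at least $M^{2w}$ times their squared Vandermonde determinant. To see this, also condition on all earlier nodes of the block and on all underlying variables except $\zeta_{g,\cdot}$. A block in $H$ therefore contributes at least $w\log M^2-r\log N$ to $S$.

In a block $g\notin H$, every node after the first $w$ has all of its $w$ parents in the block. Parent sets are cliques, so the block induces a $w$-tree. We apply the limiting argument of Lemma 4 with $u$ given by (9). The argument is valid because each block outside $A$ supplies at most $w$ conditioning nodes, which after division by $M$ converge to linearly independent combinations of that block's $\zeta$ variables. Block $g$ thus contributes at least

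$$w\log M^2+\kappa+r\log\operatorname{Var}(y_g\mid y_A)-o(1).$$

Subtracting the latent bound gives

$$\liminf_{M\to\infty}2(d_s-\ell_k)\ge r\big(\phi(B)-(w+1)-s\log N\big)-s\kappa-\log\det(I+B^TB).$$

Dividing by $2N(w+r)$ and letting $r\to\infty$, we get

$$\gamma^{(w)}(k,s)\ge\frac{\phi(B)-(w+1)-s\log N-2s\log w!}{2N}.$$

If $a<k$, take $N=s+1$ vectors in general position, multiplied by $\sqrt K$. As in Appendix B.3, $\phi(B)\to\infty$ as $K\to\infty$. If $a\ge k$, use the two configurations of Appendix B.2. For both, the subtracted terms are $o(N)$, and the two lower bounds follow. ∎

## E Proof of Proposition 6

Let $z,\xi_g,\varepsilon_g,\zeta_g$ be independent standard scalar Gaussians, and let $\eta>0$. Put $y_0=z$ and $y_g=z+\eta\xi_g$ for $1\le g\le m$. The observed nodes are the $m+1$ pairs $(M\zeta_g,\ M\zeta_g+y_g)$, $0\le g\le m$, and the $m$ *decoys* $u_g=z+\varepsilon_g$, $1\le g\le m$. Pair $0$ determines $z$. Given this pair, the other pairs and the decoys are independent, so it is an FVS.

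By (1), $d(F)$ is the conditional total correlation of the nodes outside $F$, minus the maximum weight of a forest with weights $I(x_i;x_j\mid x_F)$. Here total correlation means the sum of the marginal entropies minus the joint entropy.

Let $U$ be a set of $t$ decoys, so that $v_t=\operatorname{Var}(z\mid u_U)=1/(t+1)$. Put

$$L_t=\frac m2\log\Big(1+\frac{v_t}{\eta^2}\Big),\qquad I_t=\frac12\log(1+v_t).$$

Given $u_U$, the variables $y_0,\dots,y_m$ and the remaining decoys have total correlation $L_t+(m-t)I_t$.

Let $F$ be either $U$, or $U$ together with one node of some pair $g$, and let $M\to\infty$. The edge inside each intact pair has weight tending to infinity, while all other weights stay bounded. The optimal forest therefore contains these edges. Subtracting their weights from the total correlation amounts to replacing each intact pair $h$ by $y_h$, because $\zeta_h$ is independent of everything else. All other edges at intact pairs have weights tending to zero. If pair $g$ is broken, its remaining node is equivalent to $y_g$ given $x_F$, and conditioning on its selected node has vanishing effect on $(y,u)$. It follows that

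$$\lim_{M\to\infty}d(F)=L_t+(m-t)I_t-W,$$

where $W$ is the maximum weight, given $u_U$, of a forest on the remaining decoys, together with $y_g$ if pair $g$ is broken.

Such a forest has at most $m-t$ edges. Each edge contains a decoy and so has weight at most $I_t$, by data processing. Thus $0\le W\le(m-t)I_t$.

Suppose that the greedy algorithm has so far selected $t<m$ nodes, all of them decoys. In the limit, adding a node from a pair leaves divergence at least $L_t$. Adding another decoy leaves at most $L_{t+1}+(m-t-1)I_{t+1}$. As $\eta\to0$,

$$L_t-L_{t+1}\to\frac m2\log\frac{t+2}{t+1}=mI_t>(m-t-1)I_{t+1}.$$

Choose $\eta$ so small that $L_t-L_{t+1}>(m-t-1)I_{t+1}$ for every $t<m$, and that $L_m>R$. For sufficiently large $M$, the first $m$ greedy choices are then all decoys, and the divergence after these steps exceeds $R$. ∎
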